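# Deviation penalties and the competitive limit of power markets with staggered forward trading

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether penalties on real-time deviations can remove market power from a networked Cournot market whose firms fully anticipate the real-time equilibrium. Nodal demand is affine, traders have complete information, and forward prices are free of arbitrage. We propose a subsidy-free rule under which the firms, one after another, may revise their forward positions up to $T$ times for a fee that rises toward the deadline. Real-time deviations then incur a quadratic penalty. A pure-strategy subgame-perfect equilibrium exists. Suppose the penalty coefficient $\kappa$ and the cost curvature $\delta$, both relative to the demand slopes, satisfy $\kappa\delta>1$. Then every such equilibrium has prices within $O(1/T+\sigma)$ of the competitive prices and a welfare loss of $O((1/T+\sigma)^2)$, where $\sigma$ measures the uncertainty remaining at the time of trade. The constants are independent of the network but exponential in the number of firms. The threshold is sharp: if $\kappa\delta<1$, a monopolist retains a fixed markup under every voluntary, unsubsidized forward trading procedure. No fee schedule improves on the rate $1/T$.

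## 1 Introduction

As wind power grows, forward commitments become harder to honor, and many operators charge for deviations from them. These penalties are usually viewed as a means of securing reliability. They also make forward positions more binding, and so affect the exercise of market power. This second effect is poorly understood, because networked models with forward-looking firms are hard to analyze.

The study of strategic forward trading goes back to Allaz and Vila [2], who showed that a symmetric linear duopoly approaches the competitive outcome as forward settlements are added. This conclusion is fragile. It fails for a monopolist, and it can fail under capacity choice [18] or leader-follower competition [5]. When there is no last forward settlement, the Cournot outcome reappears as an equilibrium [8]. On a network, full rationality leads to an equilibrium problem with equilibrium constraints (EPEC) [14, 22]. Such problems need not have pure equilibria [13], and are mostly studied numerically or through surrogates [20]. Kannan, Shanbhag and Kim [15] obtained a monotone complementarity problem by assuming bounded rationality. They observed that deviation penalties draw firms into the forward market, and left this relationship for future study.

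Known remedies for market power include transfers tied to surplus [16, 21], replacement of bids by estimated costs [4], and abstract mechanisms in which agents challenge one another's reports [17]. We build instead on Coase's observation [6] that a seller who cannot commit to stop selling competes with itself; see [10], and [3] for equilibria in which the seller escapes this fate. The closest antecedent of our argument is the globally stable allocation of a single large shareholder [1, 7], a position that the trader will move to and will not leave. Retrading among many agents is studied in [9]. In a power market, the firm can always fall back on the real-time market, rivals can sustain collusion, and trading must end before delivery.

The present work overcomes these three obstacles in the fully rational, no-arbitrage, nodal counterpart of the model in [15]. Throughout, information is complete among traders and equilibria are in pure strategies. The contributions are the following.

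1. We give a finite trading rule with staggered windows and rising fees, under which an equilibrium exists on every network. If $\kappa\delta>1$, all equilibria approach the competitive outcome as $T$ grows and the remaining uncertainty vanishes (Theorems 1 and 2). The threshold depends on neither the network nor the number of firms, although the error bound is exponential in the latter. When no uncertainty remains, a small output levy extends the result to all convex costs (Corollary 1).

2. We show that the threshold cannot be lowered and that no fee schedule achieves a better rate in $T$ (Theorems 3 and 4). We also find exactly how far quadratic penalties alone can discipline a monopolist, and show that simultaneous trading can remain collusive above the threshold (Propositions 2 and 3).

To our knowledge, Theorem 2 is the first competitive limit for forward trading that covers congestion, capacity limits, asymmetric firms and all pure equilibria.

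Section 2 describes the market, and Sect. 3 establishes existence. Section 4 proves the competitive limit. Section 5 examines each ingredient of the rule, and Sect. 6 concludes.

## 2 Model

Nodes are indexed by $i\in\mathcal N$, lines by $l\in\mathcal L$ and firms by $j=1,\dots,J$. A finite probability space $\Omega$ describes what is still unknown when the trading below takes place. Earlier news is treated as data. Table 1 lists the main symbols.

**Table 1** Variables and parameters

| Symbol | Meaning |
|---|---|
| $x_j^0,\ z_j$ | Initial and final forward positions of firm $j$, one entry per node |
| $s_j,\ u_j=s_j-z_j$ | Real-time output and deviation of firm $j$ |
| $p,\ r$ | Nodal prices and imports |
| $a_i^\omega,\ b_i$ | Intercept and slope of the price function |
| $\kappa,\ \delta$ | Penalty coefficient and cost curvature, relative to $b_i$ |
| $T,\ \phi_t$ | Number of revisions allowed and fee for the $t$th revision |
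| $X_j,\ R$ | Admissible positions and a bound on their diameter |

In scenario $\omega$, firm $j$ generates $s_{ij}\in[0,cap_{ij}^\omega]$ at node $i$, at a total cost $C_j^\omega(s_j)$. The cost is $+\infty$ outside these bounds. Output is sold at the nodal prices

$$
p_i=a_i^\omega-b_i\Big(\sum_j s_{ij}+r_i\Big),\qquad b_i>0. \tag{1}
$$

Formula (1) is used for all values of its argument, so negative consumption represents local competitive supply. The independent system operator (ISO) takes prices as given and maximizes wheeling revenue $p\cdot r$ over

$$
\mathcal F^\omega=\Big\{r:\ \sum_i r_i=0,\ \ \Big|\sum_i Q_{l,i}r_i\Big|\le K_l^\omega\ \ \forall l\in\mathcal L\Big\}.
$$

Here $Q$ contains the distribution factors and $K_l^\omega\ge0$ are the line limits.

Forward positions lie in the box $X_j=\prod_i[0,\overline{cap}_{ij}]$, where $\overline{cap}_{ij}\ge cap^\omega_{ij}$ is installed capacity. A firm with final position $z_j$ earns in real time

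$$
p\cdot u_j-C_j^\omega(s_j)-\frac\kappa2\sum_i b_iu_{ij}^2 .
$$

Real-time competition is of Cournot type: a firm expects a change $v$ in its output to change prices by $-Bv$. If it takes imports as given, then $B=\operatorname{diag}(b)$. If it takes nodal price differences as given, as in the pool model of [12], then $B=\mathbf 1\mathbf 1^T/\sum_i b_i^{-1}$. We allow any symmetric $B$ with $0\preceq B\preceq\operatorname{diag}(b)$.

From now on, quantities at node $i$ are multiplied by $\sqrt{b_i}$ and prices are divided by $\sqrt{b_i}$. Payments are unchanged, and we may take $b_i=1$ and $0\preceq B\preceq I$. In these units, let $R>0$ bound the Euclidean diameter of every $X_j$. The real-time equilibrium is defined by (1), optimality of the ISO, and

$$
p-(\kappa I+B)u_j\in\partial C_j^\omega(s_j),\qquad j=1,\dots,J. \tag{2}
$$

Forward trading starts from arbitrary positions $x_j^0\in X_j$, which may come from a day-ahead market. Firms $1,\dots,J$ then receive one *window* each, in that order. During its window, a firm repeatedly chooses between two publicly observed actions:

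- It may *close* the window at no charge, making its current position final.
- It may *revise* its position to any point of $X_j$, including the current one. The change is settled at the forward price, and the $t$th revision costs a fee $\phi_t\ge0$.

A window closes automatically after $T\ge1$ revisions. After the last window, $\omega$ is revealed and the real-time market clears.

**Definition 1** (Staggered trading game $\mathcal G$) An equilibrium consists of pure, possibly history-dependent strategies and a forward price for every history ending in a revision, such that:

(i) each forward price equals the expected real-time price when the strategies are followed from that history;

(ii) after every history, no firm can raise its expected remaining payoff by changing its strategy.

Condition (i) is the no-arbitrage requirement of [2]. It implies that a firm which holds $x$, takes any action and then follows its strategy has remaining payoff

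$$
\mathbb E\Big[p\cdot(s_j-x)-C_j(s_j)-\frac\kappa2|u_j|^2\Big]-\text{(remaining fees)}. \tag{3}
$$

The firm's ranking of outcomes therefore changes whenever its position does.

## 3 Analysis

For random vectors, we write $\langle v,w\rangle=\mathbb E[v\cdot w]$, $\|v\|^2=\langle v,v\rangle$ and $\operatorname{sd}(v)=\|v-\mathbb Ev\|$. Let $\gamma$ be the smaller eigenvalue of $\begin{pmatrix}\delta&-1\\-1&\kappa\end{pmatrix}$.

**Assumption 1**

(A1) Each $C_j^\omega$ is continuous on its box and strongly convex with modulus $\delta>0$.

(A2) The penalty satisfies $\kappa\delta>1$, so that $\gamma>0$.

(A3) The fees are $\phi_t=A/(T+1-t)^2$, where $A=32(1+\gamma)^2R^2/\gamma$.

When all nodes have the same slope, (A2) says in the original units that the penalty coefficient times the cost curvature exceeds the squared slope.

For a set $\mathcal P$ of firms, a *$\mathcal P$-clearing* is defined like the real-time equilibrium, with (2) replaced by $p\in\partial C_j^\omega(s_j)$ for $j\in\mathcal P$. Taking $\mathcal P=\emptyset$ gives the real-time equilibrium. Taking all firms gives the competitive outcome $(p^c,s^c)$. Define gross surplus and expected welfare by

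$$
U^\omega(S)=\max_{r\in\mathcal F^\omega}\Big[a^\omega\cdot(S+r)-\tfrac12|S+r|^2\Big],\qquad
W(s)=\mathbb E\Big[U\Big(\sum_j s_j\Big)-\sum_jC_j(s_j)\Big].
$$

**Lemma 1** *Suppose (A1) holds. For every $\mathcal P$ and $z$, the $\mathcal P$-clearing exists, is unique and is continuous in $z$. Moreover, if $p,p'$ are the prices at total outputs $S,S'$ in the same scenario, then*

$$
U(S')\le U(S)+p\cdot(S'-S)-\tfrac12|p'-p|^2,\qquad |p'-p|^2\le-(p'-p)\cdot(S'-S). \tag{4}
$$

*Proof* By (1), the ISO's optimality condition says that $r$ is the projection of $a-S$ onto $\mathcal F$. Since $U(S)=\frac12|a|^2-\frac12\operatorname{dist}^2(a-S,\mathcal F)$, we have $p=\nabla U(S)$, and $U$ is concave with a 1-Lipschitz gradient. The inequalities (4) hold for all such functions [19, Theorem 2.1.5].

The clearing conditions are thus the optimality conditions for maximizing

$$
U\Big(\sum_js_j\Big)-\sum_jC_j(s_j)-\frac12\sum_{j\notin\mathcal P}(s_j-z_j)^T(\kappa I+B)(s_j-z_j).
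$$

This function is strongly concave on a compact box, and $z$ affects its maximizer only through a linear term. The remaining claims follow. □

The next lemma shows that it suffices to control the deviations.

**Lemma 2** *Suppose (A1) holds. For any final positions, the real-time equilibrium satisfies*

$$
\tfrac12\|p-p^c\|^2\le W(s^c)-W(s)\le\frac{(1+\kappa)^2}{2\delta}\sum_j\|u_j\|^2 .
$$

*Proof* For the first inequality, apply (4) at $S=\sum_js_j^c$ and use $p^c\in\partial C_j(s_j^c)$. For the second, concavity of $U$, (2) and (A1) give

$$
W(s^c)-W(s)\le\sum_j\Big[\langle(\kappa I+B)u_j,\,s_j^c-s_j\rangle-\frac\delta2\|s_j^c-s_j\|^2\Big].
$$

The $j$th term is at most $(1+\kappa)^2\|u_j\|^2/(2\delta)$. □

**Theorem 1** (Existence of equilibria) *Suppose (A1) holds. Then $\mathcal G$ has an equilibrium for every $\kappa\ge0$ and all nonnegative fees.*

*Proof* We use the backward construction of Harris [11]. A *result* consists of the final positions and the numbers of remaining revisions. By Lemma 1, the mover's payoff (3) is a continuous function $v(x,o)$ of the current position profile $x$ and the result $o$.

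Consider a decision date of firm $j$, with compact action set $\{\text{close}\}\cup X_j$. Suppose that the set $O(x,\alpha)$ of results supportable after action $\alpha$ is nonempty and has a compact graph. This is true at the last date. The function

$$
w(x)=\sup_\alpha\ \min_{o\in O(x,\alpha)}v(x,o)
$$

is lower semicontinuous. Hence the correspondence

$$
O(x)=\Big\{o\in\bigcup_\alpha O(x,\alpha):\ v(x,o)\ge w(x)\Big\}
$$

has a compact graph. It is nonempty because it contains the maximizers of $v(x,\cdot)$ over the union. Any element of $O(x)$ is supported by prescribing an action that leads to it, and following every other action with a continuation that minimizes $v(x,\cdot)$.

Backward induction produces the strategies, and (i) defines the forward prices. No one-step deviation is profitable. Since the horizon is finite, (ii) follows. □

## 4 The competitive limit

We measure the remaining uncertainty by

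$$
\sigma=\sup\ \operatorname{sd}(s_j^*).
$$

The supremum is over all $j$ and all positions $z_1,\dots,z_{j-1}$, and $s^*$ is the corresponding $\{j,\dots,J\}$-clearing. We always have $\sigma\le R$, and $\sigma=0$ if the scenario is known when the windows open. For demand and wind shocks, $\sigma$ is controlled by the forecast errors.

**Proposition 1** *Suppose (A1)–(A2) hold, costs are separable across nodes, and only the intercepts and generation capacities are random. Then*

$$
\sigma\le\frac1\delta\operatorname{sd}(a)+\Big(1+\frac3{2\delta}\Big)\sum_k\operatorname{sd}(cap_k).
$$

*Proof* See appendix. □

**Theorem 2** (Competitive limit) *Suppose (A1)–(A3) hold, and let*

$$
\lambda=\frac{15(1+\kappa)}{\gamma\delta},\qquad
\Delta=\Big(1+\frac{15(2+\kappa)}\gamma\Big)\sigma+\frac{64(1+\gamma)}\gamma\,\frac RT,\qquad
\bar u_j=(1+\lambda)^{J-j}\Delta .
$$

*On every network and from all initial positions, every equilibrium of $\mathcal G$ satisfies $\|u_j\|\le\bar u_j$ for all $j$. Consequently,*

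$$
\tfrac12\|p-p^c\|^2\le W(s^c)-W(s)\le\frac{(1+\kappa)^2}{2\delta}\sum_j\bar u_j^2 .
$$

*Firm $j$ pays at most $A/T^2+(1+\gamma)R\bar u_j$ in fees and at most $\kappa\bar u_j^2/2$ in expected penalties.*

The proof proceeds backward through the windows. A firm can secure nearly its competitive profit by moving to its competitive position. Under (A2), closing far from that position pays less, so the firm will not do so while a cheap revision remains. Under (A3), using up the cheap revisions costs more than the resulting commitment is worth.

### 4.1 Moving to the competitive position

Fix an equilibrium, a firm $j$ and a history at which its window opens. As induction hypothesis, suppose that for each $k>j$ we have $\|u_k\|\le\bar u_k$ whenever the equilibrium is followed from any opening of window $k$. Set

$$
\epsilon=\frac{1+\kappa}\delta\sum_{k>j}\bar u_k,\qquad \eta=\epsilon+(2+\kappa)\sigma .
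$$

The positions of firms $k<j$ are already final. Let $p^*$ be the price and $s^*$ the output of firm $j$ in the $\{j,\dots,J\}$-clearing. The *competitive position* is $y=\mathbb Es^*\in X_j$, and $\|s^*-y\|\le\sigma$.

An *outcome* is the real-time equilibrium reached when firm $j$ acts arbitrarily in its window and the later firms follow their strategies. Dropping the index $j$, we associate with an outcome $o$ the final position $z$, the output $s$ and

$$
q=p-p^*,\qquad e=s-s^*,\qquad u=s-z .
$$

**Lemma 3** *Every outcome satisfies $\|q\|^2+\langle q,e\rangle\le\epsilon\|q\|$. In particular, $\|q\|\le\|e\|+\epsilon$.*

*Proof* For $k<j$, let $G_k(p)$ be the solution $s_k$ of (2) at the fixed position $z_k$. For $k>j$, let $G_k=(\partial C_k)^{-1}$. In each scenario these maps are monotone and $1/\delta$-Lipschitz.

For $k>j$, (2) reads $s_k=G_k(p-(\kappa I+B)u_k)$. Total output is therefore $s+\sum_{k\ne j}G_k(p)+\xi$ with $\|\xi\|\le\epsilon$. In the benchmark clearing it is $s^*+\sum_{k\ne j}G_k(p^*)$. The second inequality in (4) and monotonicity give $\|q\|^2\le-\langle q,e+\xi\rangle$, which proves the claim. □

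Before fees, the payoff (3) of a firm holding $x$ equals $c(x)+\Psi(x,o)$, where

$$
c(x)=\mathbb E[p^*\cdot(s^*-x)-C(s^*)],\qquad
\Psi(x,o)=\langle q,s-x\rangle-D(s)-\frac\kappa2\|u\|^2, \tag{5}
$$

and

$$
D(s)=\mathbb E[C(s)-C(s^*)-p^*\cdot e]\ge\frac\delta2\|e\|^2 .
$$

The term $c(x)$ does not depend on the outcome. We call the remaining equilibrium payoff minus $c(x)$ the *excess value* of a history.

**Lemma 4** *At any history in the window at which the firm holds $x$ and may revise for a fee $\phi$, the excess value is at least*

$$
-\eta\,(\sigma+|x-y|)-\phi .
$$

*Proof* Put $\zeta=s^*-y$. By (5) and Lemma 3, every outcome satisfies

$$
\Psi(y,o)\le\langle q,\zeta\rangle+\epsilon\|q\|-\|q\|^2. \tag{6}
$$

First consider an outcome with $z=y$. By (2), the output $s$ maximizes

$$
v\mapsto p\cdot v-C(v)-\tfrac12(v-y)^T(\kappa I+B)(v-y).
$$

Comparing with $v=s^*$, and writing $h=(1+\kappa)/2$, gives $\Psi(y,o)\ge\langle q,\zeta\rangle-h\sigma^2$. Together with (6), this yields $\|q\|^2\le\epsilon\|q\|+h\sigma^2$, so $\|q\|\le\epsilon+\sqrt h\,\sigma$. Since $\sqrt h+h\le2+\kappa$,

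$$
\Psi(y,o)\ge-\sigma\epsilon-(\sqrt h+h)\sigma^2\ge-\sigma\eta. \tag{7}
$$

Now let the firm revise from $x$ to $y$ and then follow its strategy. Let $o'$ be the outcome, $q'$ its price error and $\Phi'\ge0$ the fees paid after this revision. Once at $y$, the firm could close, or its window has closed automatically. Thus (7) implies

$$
\Psi(y,o')-\Phi'\ge-\sigma\eta .
$$

By (6), it follows that $\|q'\|^2\le(\epsilon+\sigma)\|q'\|+\sigma\eta$. If $\|q'\|>\eta$, division by $\|q'\|$ gives $\|q'\|\le\epsilon+2\sigma\le\eta$, a contradiction. Hence $\|q'\|\le\eta$, and the revision yields

$$
\Psi(x,o')-\Phi'-\phi=\Psi(y,o')-\Phi'+\langle q',y-x\rangle-\phi\ge-\sigma\eta-\eta|x-y|-\phi .
$$

The equilibrium action yields at least as much. □

### 4.2 Proof of Theorem 2

Let $o$ be the equilibrium outcome from the opening of the window. Suppose that the firm makes $n$ revisions. Put $m=T-n$ and $\rho=(\|e\|^2+\|u\|^2)^{1/2}$.

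*Step 1: the decision to close.* Suppose $m\ge1$. The firm then closes at $z$ although it could revise for the fee $A/m^2$. By (5), Lemma 3 and the definition of $\gamma$, its excess value is

$$
\Psi(z,o)\le(\|e\|+\epsilon)\|u\|-\frac\delta2\|e\|^2-\frac\kappa2\|u\|^2\le\eta\rho-\frac\gamma2\rho^2 .
$$

Since $z-y=\mathbb E(e-u)$, we have $|z-y|\le\sqrt2\rho$. Lemma 4 therefore gives

$$
\frac\gamma2\rho^2\le(1+\sqrt2)\eta\rho+\eta\sigma+\frac A{m^2}. \tag{8}
$$

It follows that

$$
\rho\le\frac{5\eta}\gamma+\sqrt{\frac{2\eta\sigma}\gamma}+\frac1m\sqrt{\frac{2A}\gamma}.
$$

We have $\sqrt{2\eta\sigma/\gamma}\le\eta/\gamma+\sigma/2$ and $1/m\le2/(m+1)$. Also, (A3) gives $\sqrt{8A/\gamma}=A/(2(1+\gamma)R)$. Hence

$$
\rho\le\frac{6\eta}\gamma+\frac\sigma2+\frac1{2(1+\gamma)R}\cdot\frac A{m+1}. \tag{9}
$$

This also holds for $m=0$, because the last term then exceeds $16R$ while $\rho\le\sqrt2R$.

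*Step 2: the cost of approaching the deadline.* The fees paid total

$$
\Phi=A\sum_{k=m+1}^T\frac1{k^2}\ge\frac A{m+1}-\frac A{T+1}.
$$

At the opening of the window, Lemma 4 and $\sigma\le R$ give $\Psi(x^0,o)-\Phi\ge-2\eta R-A/T^2$. On the other hand, $\Psi(x^0,o)\le R\|q\|\le R(\rho+\eta)$. Therefore

$$
\Phi\le\frac A{T^2}+R(\rho+3\eta),\qquad\text{and so}\qquad \frac A{m+1}\le\frac{2A}T+R(\rho+3\eta). \tag{10}
$$

*Step 3: the induction.* Substituting (10) into (9) gives

$$
\rho\le\frac{6\eta}\gamma+\frac\sigma2+\frac{32(1+\gamma)R}{\gamma T}+\frac\rho2+\frac{3\eta}{2\gamma}.
$$

Thus

$$
\|u\|\le\rho\le\frac{15\eta}\gamma+\sigma+\frac{64(1+\gamma)R}{\gamma T}
=\lambda\sum_{k>j}\bar u_k+\Delta=\bar u_j. \tag{11}
$$

The opening history was arbitrary, and the hypothesis is empty for $j=J$. The bound therefore holds for all firms.

The welfare and price bounds follow from Lemma 2. The fee bound follows from (10), since (11) gives $\rho\le\bar u_j$ and $3\eta\le\gamma\bar u_j$. The penalty bound is immediate. □

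*Remark* Suppose that $\sigma=0$ and the windows are free and unlimited. Consider any equilibrium in which, from every history, each window closes after finitely many revisions. The same induction applies with $\eta=0$ and no fee term in (8). Hence $\rho=0$, and the outcome is exactly competitive.

### 4.3 Merely convex costs

When costs have no curvature, the operator can supply it through a levy, in the manner of a Tikhonov regularization.

**Corollary 1** *Let $\varepsilon>0$. Charge each firm a levy $\frac\delta2|s_j|^2$ with $\delta=\varepsilon/(JR^2)$, set $\kappa=2/\delta$, and use the fees (A3). There is a $T$, depending only on $\varepsilon$, $J$ and $R$, with the following property. If the scenario is known when the windows open, then on every network and for all continuous convex costs, every equilibrium loses at most $\varepsilon$ in welfare. Levies, fees and penalties total at most $\varepsilon$.*

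*Proof* The costs including the levy satisfy (A1), and $\sigma=0$. For large $T$, Theorem 2 bounds by $\varepsilon/2$ both the welfare loss measured with these costs and the sum of fees and penalties. At every feasible output, the total levy lies in $[0,\varepsilon/2]$. Both claims follow. □

This rule uses the demand slopes, the installed capacities and the number of firms. It uses no cost information.

## 5 Insights

We now test each ingredient of the rule. The *monopoly market* has one node, one firm and no uncertainty, with

$$
p=1+\delta-s,\qquad C(s)=\tfrac\delta2s^2\ \text{ on } X=[0,1],\qquad B=1,\qquad x^0=0 .
$$

Here $s^c=1$ and $p^c=\delta$. Put

$$
\alpha=\frac{1+\kappa}{2+\kappa+\delta},\qquad \nu=\frac{1-\kappa\delta}{2(2+\kappa+\delta)},\qquad \mu=\alpha-\nu>0 .
$$

We describe a position $x$ by its *gap* $1-x$. At final gap $g$, (2) gives $p-p^c=\alpha g$ and $u=(1-\alpha)g$. For a firm whose current gap is $g_0$, substitution in (5) yields

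$$
\Psi(g_0,g)=\alpha g_0g-\mu g^2. \tag{12}
$$

### 5.1 The size of the penalty

**Theorem 3** (Sharpness of the threshold) *Consider the monopoly market with $\kappa\delta<1$. Let the real-time market be preceded by any finite, possibly randomized, forward trading procedure with no-arbitrage prices and nonnegative charges, from which the firm may abstain at no cost. Then every equilibrium satisfies*

$$
\mathbb Ep-p^c\ge\frac{1-\kappa\delta}{2(2+\kappa+\delta)}>0 .
$$

*Proof* By iterated expectations, expected forward revenue is $\mathbb E[pz]$. The expected excess payoff is thus at most $\mathbb E\Psi(1,g)\le\alpha\mathbb Eg=\mathbb Ep-p^c$. Abstaining yields $\Psi(1,1)=\nu$. □

### 5.2 The fees

**Theorem 4** (Optimality of the rate) *Consider the monopoly market with $\kappa\delta>1$. For any nonnegative fees $\phi_1,\dots,\phi_T$, every equilibrium of $\mathcal G$ satisfies*

$$
p-p^c\ge\frac{\alpha^2}{4\mu T}.
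$$

*Proof* See appendix. □

One might hope to dispense with the fees by placing a quadratic penalty on every settlement. This reduces market power, but only to a positive limit.

**Proposition 2** (Quadratic penalties alone) *Suppose the monopoly market has $T$ settlements, the last in real time. There are no fees, and a trade $v$ in settlement $t$ incurs the penalty $\kappa_tv^2/2$. Then the equilibrium price satisfies*

$$
\min_{\kappa_1,\dots,\kappa_T\ge0}(p-p^c)=\Big(1+\frac{1+\delta}T\Big)^{-T}>e^{-1-\delta}.
$$

*Proof* See appendix. □

### 5.3 The order of trading

In the *simultaneous game*, all firms may revise in every round at no charge. Trading ends after the first round in which no position changes, and endless play has payoff $-\infty$. The following example, in the spirit of [8], contrasts with the remark in Sect. 4.2.

**Proposition 3** (Simultaneous trading) *Consider one node with $J\ge3$ firms, price $p=J+\delta-\sum_js_j$, costs $\frac\delta2s_j^2$ on $[0,1]$, $B=1$ and zero initial positions. Let $\kappa=\delta=J/2$, so that (A2) holds. The simultaneous game has an equilibrium whose output is below three quarters of the competitive output.*

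*Proof* See appendix. □

### 5.4 Policy insights

The three parts of the rule serve different purposes. The penalty makes withholding until real time unattractive. The fees stop a firm from using the deadline as a commitment. Staggering prevents firms from sustaining high prices by threatening one another with competition. When $\sigma+R/T$ is small for the given number of firms, one convex program, the competitive dispatch, approximates every equilibrium.

The windows should open after most forecast error has been resolved. In the monopoly market with a random intercept and slack output bounds, output responds to the intercept with slope $1/(2+\kappa+\delta)$ at any fixed position. The competitive slope is $1/(1+\delta)$, so an error of order $\sigma$ is unavoidable.

The rule relies on forward traders knowing the costs, even though the operator need not. We have not treated private information, mixed strategies or the boundary case $\kappa\delta=1$. Nor do we know whether the exponential dependence on $J$ is necessary.

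## 6 Summary

A networked Cournot market was studied under full rationality, complete information and no-arbitrage forward prices. With staggered revision windows, a pure equilibrium exists. If the deviation penalty satisfies $\kappa\delta>1$ and fees follow (A3), all pure equilibria have prices within $O(1/T+\sigma)$ of the competitive prices for a fixed number of firms. A one-node example shows that neither the threshold nor the rate in $T$ can be improved. Quadratic deviation penalties cannot remove market power on their own, but they can do so in combination with this trading rule.

## Appendix

### Proof for Proposition 1

Fix a clearing as in the definition of $\sigma$. Let $\mathsf d$ denote the difference between two scenarios.

At a fixed price, the supply of a price-taking firm changes by at most $|\mathsf d\,cap_k|$, since capacity truncates each coordinate separately. For any other firm, (2) reads

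$$
s_k=(\partial C_k+(1+\kappa)I)^{-1}\big(p+(\kappa I+B)z_k+(I-B)s_k\big).
$$

At a fixed price, this gives $|\mathsf d s_k|\le|\mathsf d\,cap_k|+|\mathsf ds_k|/(1+\kappa+\delta)$. Since (A2) implies $\kappa+\delta>2$, we obtain $|\mathsf ds_k|\le\frac32|\mathsf d\,cap_k|$.

A change in $a$ acts on prices like the opposite change in total output. The argument of Lemma 3 therefore gives

$$
|\mathsf dp|\le|\mathsf da|+\tfrac32\sum_k|\mathsf d\,cap_k| .
$$

Finally, $|\mathsf ds_j^*|\le|\mathsf d\,cap_j|+|\mathsf dp|/\delta$. Draw the two scenarios independently and take $L^2$ norms. The claim follows from $\|\mathsf dv\|=\sqrt2\operatorname{sd}(v)$. □

### Proof for Theorem 4

Let $V$ be the initial excess value, and set $\Phi_n=\phi_1+\dots+\phi_n$ and $\phi_{T+1}=\infty$. Note that $\mu>\alpha$.

Suppose the firm has gap $g$ after $n$ revisions. By (12), closing yields $(\alpha-\mu)g^2$, while revising yields at most $\alpha^2g^2/(4\mu)-\phi_{n+1}$. The firm therefore closes if $\mu g^2<\phi_{n+1}$. If $g=0$, then (12) shows that the final gap is zero and no further fees are paid, whatever $\phi_{n+1}$ is.

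Fix $1\le n\le T$. The firm can make $n-1$ revisions that leave its position unchanged, and then move to any gap $g$ of the kind just described. This yields $\alpha g-\mu g^2-\Phi_n$, which is at least $\alpha g/2-\Phi_n$ when $g\le\alpha/(2\mu)$. Hence

$$
V+\Phi_n\ge\frac\alpha2\min\Big\{\frac\alpha{2\mu},\sqrt{\frac{\phi_{n+1}}\mu}\Big\}.
$$

Put $w_n=4\mu(V+\Phi_n)/\alpha^2$. Then $w_n\ge0$ and $w_T\ge1$. Moreover, $w_{n+1}\le w_n+w_n^2$ whenever $w_n<1$. In particular $w_1>0$, and $1/w_{n+1}\ge1/w_n-1$ until the sequence first reaches 1. It follows that $w_1\ge1/T$.

If the firm revises at least once in equilibrium and ends at gap $g$, then

$$
p-p^c=\alpha g\ge V+\phi_1\ge\frac{\alpha^2}{4\mu T}.
$$

Otherwise $p-p^c=\alpha$, which also exceeds the bound. □

### Proof for Proposition 2

We show by backward induction that, from gap $g$, the final value of $p-p^c$ is $\pi g$ and the excess value is $(\pi-\beta)g^2/2$, with $\pi>0$ and $\beta\ge0$. After the last settlement, this holds with $\pi=1$ and $\beta=1+\delta$.

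In a settlement with coefficient $\kappa_t$, the firm chooses its new gap $g'$ to maximize the strictly concave function

$$
\pi g'(g-g')+\tfrac12(\pi-\beta)g'^2-\tfrac12\kappa_t(g-g')^2 .
$$

The maximizer is $g'=\tau_tg$, where $1/\tau_t-1=\beta/(\pi+\kappa_t)$. It is feasible because $0<\tau_t\le1$. By the envelope theorem, the coefficients before this settlement are

$$
\pi'=\pi\tau_t,\qquad \beta'=\kappa_t(1-\tau_t)=\beta\tau_t-\pi(1-\tau_t)\ge0 .
$$

Thus $\beta'/\pi'=\beta/\pi-(1/\tau_t-1)$. Summing over settlements gives $\sum_t(1/\tau_t-1)\le1+\delta$. By the inequality of arithmetic and geometric means,

$$
p-p^c=\prod_t\tau_t\ge\Big(1+\frac{1+\delta}T\Big)^{-T}.
$$

When $\beta>0$, the quantity $1/\tau_t-1$ takes every value in $(0,\beta/\pi]$ as $\kappa_t$ ranges over $[0,\infty)$. It can therefore be made equal to $(1+\delta)/T$ in each settlement, which gives equality. □

### Proof for Proposition 3

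The competitive outcome has $s_j^c=1$ and $p^c=\delta$. Consider the following strategies. No firm moves in the first round. After any history in which some position has changed, every firm chooses position 1. Every forward trade is then priced at $p^c$.

Suppose that some position has changed and that firm $j$, holding $x$, deviates in any way that lets trading end. Its rivals finish at position 1. Define $q$, $e$, $u$ and $c(x)$ relative to the competitive outcome. The argument of Lemma 3 gives $|q|\le|e|$. Since all forward trades are made at $p^c$, the firm's remaining payoff is

$$
c(x)+qu-\frac\delta2e^2-\frac\kappa2u^2\le c(x),
$$

by (A2). Following the strategy yields $c(x)$, so the deviation is not profitable.

It remains to check the first round. A firm that trades obtains at most $c(0)=\delta/2$. If no firm trades, then (2) and $J=2\delta=2\kappa$ give

$$
s_j=\frac{3\delta}{4\delta+1}<\frac34,
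$$

and each firm earns $(1+\delta)s_j^2$. This exceeds $\delta/2$, because $18\delta(1+\delta)>(4\delta+1)^2$ for $\delta\ge1$. □
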